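# A Quadratic Law for Similarity-Preserving Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ linear features that preserve the coding similarity of pairs from the same class. The data consist of finitely many Gaussian classes with a common covariance and arbitrary means and weights. Suppose that some projection retains $\gamma$ nats of coding gain per feature. For fixed $k$ and $\gamma\to0$, we learn a projection retaining $(2-o(1))\gamma^2$ nats per feature, in polynomial time and from positive pairs alone. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm guarantees more than $(2+o(1))\gamma^2$, even if it is given the class parameters. In contrast, given these parameters, we approximate the largest information about the class label within a universal constant factor for every $k$.

## 1. Introduction

Retrieval and clustering systems often compare items through a few linear features, so the choice of features limits every similarity function built on them. Bar-Hillel and Weinshall (2007) gave this choice an information-theoretic criterion. Their coding similarity is the description length saved by knowing that two points share a class. When same-class pairs are jointly Gaussian, they showed that the best projection is Fisher's Linear Discriminant (FLD).

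Joint Gaussianity requires the class means themselves to be normally distributed. For other arrangements of the means FLD can lose almost all the coding gain (Section 2.1). We ask how much an efficient algorithm can retain.

Related objectives have a long history. Torkkola (2003) and Chen et al. (2012) maximize information about the label by local search, and Tsur et al. (2023) study the largest mutual information between projections of two vectors. Convex programs for related distance criteria appear in (Globerson & Roweis, 2005; McWhirter et al., 2018). We know of no earlier constant-factor guarantee for the label information with arbitrary means and arbitrary $k$.

On the negative side, Payaró and Palomar (2009) prove NP-hardness for a minimum-distance surrogate of mutual information. Diakonikolas et al. (2017) show that a non-Gaussian direction can be hidden from statistical query algorithms. Closest to our lower bound is the result of Barak et al. (2012), who use a theorem of Harrow and Montanaro (2013) to show that the largest fourth moment of a projection is hard to approximate. We start from the same theorem, but need to control the entire distribution of every projection.

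Our main result is that, for Gaussian classes with a common covariance, a small optimal gain of $\gamma$ per feature becomes $2\gamma^2$ under a polynomial time budget. Section 2 explains this value: it is, to first order, the gain of the jointly Gaussian model whose label information is $\gamma$ per feature. Section 3.1 attains the order $\gamma^2$ for all $k$ when the class parameters are known. Section 3.2 attains the constant 2 for fixed $k$, using only positive pairs. Section 4 proves the matching lower bound under the randomized Exponential Time Hypothesis.

## 2. Coding Gain of a Projection

### 2.1. General definition

A class $h\in\{1,\dots,M\}$ is drawn with probability $w_h$. A *positive pair* consists of two independent points $x,x'\sim N(m_h,W)$ in $\mathbb R^d$, where $W\succ0$. For a $d\times k$ matrix $A$ of rank $k$, put $z=A^tx$ and $z'=A^tx'$, and define

$$J(A)=I(z;z'),\qquad L(A)=I(h;z).$$

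The *coding gain* $J(A)$ is the expected coding similarity of a projected positive pair. It is the criterion of Bar-Hillel and Weinshall (2007, Theorem 1) at $\alpha=1$, the only value considered here. We call $L(A)$ the *label information*. The optimal values are $J^*$ and $L^*$.

These optima are invariant under invertible linear maps. Unless stated otherwise we therefore take $W=\mathrm{Id}$ and $A$ with orthonormal columns, and write $P=AA^t$.

Logarithms are natural, $H(p)$ is the binary entropy, and $c,C$ denote positive universal constants. Running times are polynomial in the bit length of the input as well as in the stated parameters.

To see that FLD can fail, let the mean have $2k$ independent coordinates. The first $k$ have a fixed nondegenerate law. Each of the others equals $1/\beta$ with probability $\beta$, and 0 otherwise. For small $\beta$, FLD selects the second group, whose gain is at most $kH(\beta)\to0$.

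### 2.2. The Gaussian model as a worst case

Let $U\in\mathbb R^k$ have finite second moment, and let $\xi$ be an independent standard Gaussian. Define

$$I_U(s)=I(U;\sqrt s\,U+\xi),\qquad J(U)=2I_U(1)-I_U(2).$$

For $U=A^tm_h$ we have $L(A)=I_U(1)$ and $J(A)=J(U)$. Indeed, conditional independence gives $I(z;z')=2I(h;z)-I(h;z,z')$, and $z+z'$ is sufficient for $h$. Equivalently,

$$J(A)=H(h)-2H(h|z)+H(h|z,z').\tag{1}$$

In one dimension,

$$J(N(0,\rho))=\tfrac12\log\Big(1+\frac{\rho^2}{1+2\rho}\Big)\le\frac{\rho^2}2,\tag{2}$$

and this gain increases with $\rho$. As a function of the label information $t=\frac12\log(1+\rho)$, it equals

$$\psi(t)=2t-\tfrac12\log(2e^{2t}-1).$$

The function $\psi$ is increasing, satisfies $\psi(t)\ge c\min(t,t^2)$, and is $(2+o(1))t^2$ as $t\to0$.

**Lemma 1.** *Write $I=I_U$ and $J=J(U)$.*

*(a) $I$ is nondecreasing and concave, and $I(s)\le\frac s2\operatorname{tr}\operatorname{Cov}U$. For $s'\ge s>0$, $I(s')-I(s)\le\frac k2\log(s'/s)$.*

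*(b) $k\,\psi(I(1)/k)\le J\le I(1)$.*

*(c) $I(s)\le J+sI(1)$ for $0\le s\le1$.*

*(d) If $K$ takes finitely many values, then $0\le I(s)-\sum_a\Pr(K=a)I_{U|K=a}(s)\le H(K)$.*

*(e) For any jointly distributed $U,V$, $I_{U+V}(1)\le2I_U(1)+E\|V\|^2$.*

*(f) If $U_j\to U$ in law and $E\|U_j\|^2\to E\|U\|^2$, then $J(U_j)\to J(U)$.*

*Proof.* Costa (1985) proved that the entropy power $\mathcal N(t)$ of $U+\sqrt t\,\xi$ is concave in $t$. Hence $e^{2I(s)/k}=s\mathcal N(1/s)$ is concave in $s$, with value 1 at 0. This gives the concavity and the increment bound in (a). The rest of (a) follows from data processing and the Gaussian maximum entropy bound. Concavity also gives $e^{2I(2)/k}\le2e^{2I(1)/k}-1$, which together with $I(2)\ge I(1)$ proves (b).

For (c), on $[0,1]$ the concave function $I$ lies below the line through $(1,I(1))$ and $(2,I(2))$. This line has intercept $J$ and slope at most $I(1)$. Part (d) is the chain rule. For (e), split the noise into two independent halves, and add one to $U$ and the other to $V$. This gives $I_{U+V}(1)\le I_U(2)+I_V(2)$, and (a) applies.

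For (f), the densities $p_j$ of $\sqrt sU_j+\xi$ converge pointwise and are uniformly bounded. Jensen's inequality gives $|\log p_j(y)|=O(1+\|y\|^2)$ uniformly in $j$. Since second moments converge, generalized dominated convergence shows that the entropies converge. ∎

## 3. Learning the Projection

Both algorithms optimize over the convex hull of the rank-$k$ orthogonal projections,

$$\mathcal S=\{S:0\preceq S\preceq\mathrm{Id},\ \operatorname{tr}S=k\}.$$

Write $\|y\|_S^2=y^tSy$. For independent classes $h,h'$, let $t=\|m_h-m_{h'}\|_S^2$. With $\kappa(t)=(1+t/k)^{-k/2}$, define for $S\succeq0$

$$G(S)=-E_h\log E_{h'}e^{-t/2},\qquad F(S)=-E_h\log E_{h'}\kappa(t),\qquad T_\Lambda(S)=E\min(t,\Lambda).$$

All three vanish at 0 and are concave in $S$. For $G$ and $F$, concavity holds because sums of log-convex functions are log-convex.

The pairwise bounds of Kolchinsky and Tracey (2017) state here that $G(P/4)\le L(A)\le G(P)$. Also $G\ge E(1-e^{-t/2})$. Therefore

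$$G(P)/4\le L(A)\le G(P),\qquad G(S)\ge T_1(S)/3.\tag{3}$$

### 3.1. Preserving the label information

**Theorem 1.** *Given the class parameters and any $k\le d$, Algorithm 1 runs in polynomial time and, with probability at least 0.99, returns $A$ such that*

$$L(A)\ge cL^*,\qquad J(A)\ge c\min\big(J^*,(J^*)^2/k\big).$$

> **Algorithm 1.** *Input: class parameters and $k$, with means not all equal.*
>
> 1. For each integer $1\le\Lambda\le\lceil\log(6d/T_1(\mathrm{Id}))\rceil$, find $S\in\mathcal S$ maximizing $F+T_\Lambda$ within a factor 2.
> 2. For each such $S$, draw a $d\times k$ standard Gaussian matrix $\Xi$, and let $P$ project onto the range of $S^{1/2}\Xi$. Repeat a sufficiently large constant number of times.
> 3. Return the candidate with the largest $G(P)$.

The kernel $\kappa$ is a smooth version of the capacity kernel used in projection theorems for fractal dimension (Falconer, 2019). The covering step below comes from the same circle of ideas. The term $T_\Lambda$ accounts for rare classes, which $F$ undervalues.

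**Lemma 2.** *For every rank-$k$ orthogonal projection $P$ and every $\Lambda\ge1$,*

$$G(P)\le CF(P)+3T_\Lambda(P)+e^{-\Lambda}.$$

*Proof.* Put $g_h=-\log E_{h'}e^{-t/2}$, $f_h=-\log E_{h'}\kappa(t)$ and $b_h=E_{h'}\kappa(t)^2$. By Jensen's inequality $b_h\ge e^{-2f_h}$.

Partition $\mathbb R^k$ into unit cubes. The total weight of the classes in the cube containing $A^tm_h$ is at most $e^{k/2-g_h}$. For any $u$, the function $1+\|y-u\|^2/k$ varies by a factor of at most 3 as $y$ ranges over a cube. Summing over $h$ one cube at a time gives

$$E_h\,b_he^{g_h}\le e^{k/2}3^k\int_{\mathbb R^k}\Big(1+\frac{\|y\|^2}k\Big)^{-k}dy=e^{k/2}3^k\frac{(\pi k)^{k/2}\Gamma(k/2)}{\Gamma(k)}\le e^{C_0k}$$

for a universal $C_0$. Thus $\delta_h=(g_h-2f_h-C_0k)_+$ satisfies $\Pr(\delta_h>r)\le e^{-r}$, and $E(\delta_h-\Lambda)_+\le e^{-\Lambda}$.

Next, $\kappa(t)^2\le\max(e^{-t/2},e^{-k/2})\le1-(1-e^{-t/2})(1-e^{-k/2})$. With $\mu=\min(g_h,k/2)$ this yields

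$$e^{-2f_h}\le\min\{2e^{-\mu},\ 1-(1-e^{-\mu})/3\}.$$

So $f_h\ge c\min(g_h,k)$. Considering $g_h\le k$ and $g_h>k$ separately, we get

$$g_h\le Cf_h+\delta_h\le Cf_h+\min(g_h,\Lambda)+(\delta_h-\Lambda)_+.$$

It remains to show that $\min(g_h,\Lambda)\le3\theta$, where $\theta=E_{h'}\min(t,\Lambda)$. This is clear if $\theta\ge\Lambda/2$. Otherwise $q=\Pr_{h'}(t\ge\Lambda)\le\theta/\Lambda<1/2$, and Jensen's inequality gives

$$g_h\le-\log(1-q)+\tfrac12E_{h'}[t\mid t<\Lambda]\le3\theta.\qquad∎$$

**Lemma 3.** *For $\Lambda\ge1$, $G(P)\ge\min\{T_\Lambda(P)/256,\ e^{-\Lambda}/6\}$.*

*Proof.* Suppose $G(P)<e^{-\Lambda}/6$. By (3), $\Pr(t>1)<e^{-\Lambda}/2$. Hence some unit ball contains all the projected means except for weight $e^{-\Lambda}/2$. Let $r_h$ be the distance from $A^tm_h$ to its center. If $r_h\ge4$, then

$$e^{-g_h}\le e^{-(r_h-1)^2/2}+\tfrac12e^{-\Lambda}\le\tfrac12e^{-r_h^2/8}+\tfrac12e^{-\Lambda},$$

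so $g_h\ge\min(r_h^2,\Lambda)/8$. If $t>64$, then $\max(r_h,r_{h'})\ge\sqrt t/2>4$. In all cases, therefore,

$$\min(t,\Lambda)\le32(g_h+g_{h'})+64\min(t,1).$$

Take expectations and use (3). ∎

**Lemma 4.** *Let $P$ be drawn from $S\in\mathcal S$ as in step 2. Then $E\,G(P)\ge F(S)/48$. Moreover, $T_\Lambda(P)\ge T_\Lambda(S)/256$ with probability at least $1/3$.*

*Proof.* Since $S$ has rank at least $k$, $P$ has rank $k$ almost surely. Fix $D$ with $t=\|D\|_S^2>0$. We first show that

$$\Pr(\|PD\|^2\le\epsilon t)\le(16\epsilon)^{k/2}.\tag{4}$$

We may assume $\epsilon\le1/16$. Put $y=S^{1/2}D/\sqrt t$, $\chi=\|\Xi^ty\|$ and $u=\Xi^ty/\chi$. Then $\Xi u=\chi y+g$, where $g$ is standard Gaussian on $y^\perp$ and independent of $\chi$. Let $R=\|S^{1/2}g\|$.

The vector $S^{1/2}\Xi u$ lies in the range of $P$. Its norm is at most $\chi+R$, and its inner product with $D$ is $\sqrt t\chi$. The event in (4) therefore implies $\chi\le2\sqrt\epsilon R$.

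Bounding the Gaussian density by its maximum gives $\Pr(\chi\le r)\le(er^2/k)^{k/2}$. The quadratic form $R^2$ has eigenvalues in $[0,1]$ with sum at most $k$. Thus $Ee^{R^2/4}\le2^{k/2}$, which implies $ER^k\le(4k/e)^{k/2}$. Combining these bounds proves (4).

By (4), $\|PD\|^2$ stochastically dominates $tB/16$, where $B\sim\mathrm{Beta}(k/2,1)$. Multiplying $B$ by an independent $\mathrm{Gamma}(k/2+1)$ variable gives a $\mathrm{Gamma}(k/2)$ variable. Jensen's inequality then yields $Ee^{-\tau B}\le(1+\tau/(k/2+1))^{-k/2}$ for $\tau\ge0$. Hence $Ee^{-\|PD\|^2/2}\le\kappa(t/48)$. Applying Jensen's inequality again, $E\,G(P)\ge F(S/48)\ge F(S)/48$.

Finally, let $Y$ be the contribution to $T_\Lambda(S)$ of the pairs whose difference $D$ satisfies $\|PD\|^2\ge t/64$. Then $Y\le T_\Lambda(S)$, and $EY\ge T_\Lambda(S)/2$ by (4). So $Y\ge T_\Lambda(S)/4$ with probability at least $1/3$, while $T_\Lambda(P)\ge Y/64$ always. ∎

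*Proof of Theorem 1.* Step 1 consists of polynomially many concave programs. Let $G^*$ be the maximum of $G$ over rank-$k$ orthogonal projections. Coordinate projections and (3) show that $G^*\ge T_1(\mathrm{Id})/(3d)$. The algorithm therefore tries $\Lambda=\max(1,\lceil\log(2/G^*)\rceil)$. For this value, Lemma 2 gives $F(S)+T_\Lambda(S)\ge cG^*$.

If $F(S)$ is the larger term, Lemma 4 gives $E\,G(P)\ge cG^*$. Otherwise $T_\Lambda(P)\ge cG^*$ with probability at least $1/3$. On this event $G(P)\ge cG^*$: use (3) if $\Lambda=1$, and use Lemma 3 with $e^{-\Lambda}\ge G^*/(2e)$ if $\Lambda>1$.

Since $G(P)\le G^*$ always, a constant number of trials finds $G(P)\ge cG^*$ with probability 0.99. Now (3) gives $L(A)\ge cL^*$. Lemma 1(b) gives $L^*\ge J^*$ and $J(A)\ge k\psi(cJ^*/k)$. ∎

### 3.2. The sharp constant from positive pairs

**Theorem 2.** *Fix $k$ and suppose that $J^*\ge\gamma k$. Given $M$, $\gamma$ and $\mathrm{poly}(d,M,1/\gamma)$ positive pairs, Algorithm 2 runs in polynomial time and, with probability at least 0.9, returns $A$ with*

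$$J(A)\ge(2-o(1))\gamma^2k\qquad(\gamma\to0).$$

*The means, weights and covariance are unknown. The $o(1)$ term depends only on $k$ and $\gamma$.*

> **Algorithm 2.** *Put $\lambda=\gamma^{-1/5}$ and $\eta=1/\log(1/\gamma)$.*
>
> 1. Estimate $W$ from the differences $x-x'$ in one batch of pairs, and whiten the remaining data.
> 2. Let $\hat T_\Lambda(S)$ be the empirical mean of $\min(\|x-y\|_S^2,\Lambda)-2k$ over independent couples $(x,y)$, with $x$ and $y$ taken from different pairs. Maximize $\hat T_\lambda$ over $\mathcal S$ to within $\gamma^2$, obtaining $S$.
> 3. If $\hat T_\lambda(S)\ge4(1-\eta)\gamma k$, work in an eigenbasis of $S$. Find a rank-$k$ orthogonal projection $P_0$ with the same diagonal as $S$. Among the matrices $\Sigma P_0\Sigma$, where $\Sigma$ ranges over a polynomial-size family of diagonal matrices with 4-wise independent uniform signs, return one maximizing $\hat T_{\lambda^2}$.
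> 4. Otherwise take independent data points $x_1,\dots,x_n$, and run Algorithm 1 on the equally weighted means $\gamma x_1,\dots,\gamma x_n$.

The matrix $P_0$ exists by the Schur–Horn theorem and can be constructed in polynomial time (Chan & Li, 1983).

*Proof.* Implied constants may depend on $k$.

**Whitening.** A polynomial first batch makes the whitened covariance $\tau$-close to $\mathrm{Id}$ in Frobenius norm, for any inverse polynomial $\tau$. The remaining $O(n)$ samples are then within total variation $O(\tau\sqrt n)$ of samples with covariance exactly $\mathrm{Id}$. By data processing, each $J(A)$ lies between its values for the covariances $(1\pm\tau)\mathrm{Id}$. These differ by $O(\tau)$, by Lemma 1(a). We may thus assume $W=\mathrm{Id}$, at a cost of $O(\gamma^3)$ in all gains and 0.01 in probability. This cost is absorbed in the estimates below.

**Estimating $T_\Lambda$.** For $\Lambda\in\{\lambda,\lambda^2\}$, with probability 0.99,

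$$\hat T_\Lambda(S)=(1+O(\lambda^{-1/4}))\,T_\Lambda(S)+O(\gamma^2)\quad\text{for all }S\in\mathcal S.\tag{5}$$

To see this, condition on the two classes and let $X=\|x-y\|_S^2$. Then $EX=t+2k$. The noise satisfies $Ee^{\|\xi\|_S^2/4}\le2^{k/2}$. Hence $E(X-\Lambda)_+=O(\gamma^2)$ when $\sqrt t\le\sqrt\Lambda-\Lambda^{1/4}$. For larger $t$, both $\min(t,\Lambda)$ and $E\min(X,\Lambda)-2k$ are $\Lambda(1-O(\Lambda^{-1/4}))$. This proves (5) in expectation. The summands are bounded truncations of functions linear in $S$, so their pseudo-dimension is at most $d^2$. Polynomially many samples therefore give uniform error $\gamma^2$.

**The algorithm stops at step 3.** Fix $D$, and put $t=\|D\|_S^2$ and $X=\|P_0\Sigma D\|^2$. Expanding in the signs gives $EX=t$ and $EX^2\le3t^2$. Apply $\min(y,\lambda^2)\ge y-y^2/(4\lambda^2)$ to $y=X\min(1,\lambda/t)$. We obtain

$$E\min(X,\lambda^2)\ge(1-1/\lambda)\min(t,\lambda).$$

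By (5), the output satisfies $T_{\lambda^2}(P)\ge(4-o(1))\gamma k$.

Let $U=A^tm_h$ and $I=I_U$. We may assume $J(A)\le2\gamma^2k$, so that $I(1)=O(\gamma)$ by Lemma 1(b). For an independent copy $U'$, (3) and Lemma 1(c) give

$$\Pr(\|U-U'\|^2>\lambda^3)\le12I(\lambda^{-3})=O(\gamma\lambda^{-3}).$$

Some ball of squared radius $\lambda^3$ therefore contains $U$ except with probability $p=O(\gamma\lambda^{-3})$. Let $U_0$ be $U$ conditioned on this ball. Its total variance satisfies

$$V=\operatorname{tr}\operatorname{Cov}U_0\ge\tfrac12\big(T_{\lambda^2}(P)-2p\lambda^2\big)\ge(2-o(1))\gamma k.$$

Let $Y=\sqrt sU_0+\xi$, with $s\le\sigma:=\lambda^{-4}$. The Cauchy–Schwarz inequality and convexity of the $\chi^2$ divergence give

$$E\|E[U_0|Y]-EU_0\|^2\le V\,E\chi^2(p_{Y|U_0}\|p_Y)\le V(e^{4s\lambda^3}-1)=o(V).$$

Now use the identity $I_{U_0}'(s)=\frac12E\|U_0-E[U_0|Y]\|^2$ (Guo et al., 2005). With Lemma 1(d), it yields

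$$I(\sigma)\ge(1-p)I_{U_0}(\sigma)\ge(1-o(1))\sigma\gamma k.$$

Since $J(A)/\sigma=O(\gamma/\lambda)$, Lemma 1(c) gives $I(1)\ge(1-o(1))\gamma k$. Lemma 1(b) then gives the theorem in this case.

**The algorithm reaches step 4.** Let $P^*$ maximize the coding gain, and let $U$ be its projected mean. By (5), $T_\lambda(P^*)\le4(1-\eta/2)\gamma k$ for small $\gamma$. So some ball of squared radius $\lambda/4$ contains $U$ except with probability $p=O(\gamma/\lambda)$. Let $U_1$ be $U$ conditioned to lie outside it. By Lemma 1(a), (b) and (d),

$$\gamma k\le I_U(1)\le H(p)+\frac{T_\lambda(P^*)}{4(1-p)}+pI_{U_1}(1),$$

$$pI_{U_1}(1)\le I_U(\gamma^2)+pk\log(1/\gamma).$$

Both $H(p)$ and $p\log(1/\gamma)$ are $o(\eta\gamma)$. Hence $I_U(\gamma^2)\ge\eta\gamma/3$.

Write $I_A=I_{A^tm_h}$, and let $\hat L(A)$ be the label information of the model built in step 4. For polynomial $n$, two events hold with probability 0.99. First, the empirical second moment of the noise is at most $2\,\mathrm{Id}$. Second, the class frequencies are within total variation $\tau$ of $w$, where $\tau\log M+H(\tau)\le\gamma^2$.

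Apply Lemma 1(d) to the common part of the two weight vectors. It shows that changing the weights changes the information by at most $\gamma^2$. Lemma 1(e), used in both directions, now gives for all $A$

$$\hat L(A)\le2I_A(\gamma^2)+O(\gamma^2),\qquad I_A(\gamma^2)\le2\hat L(A)+O(\gamma^2).$$

By Theorem 1, the output satisfies $I_A(\gamma^2)\ge c\eta\gamma$. If $J(A)\le2\gamma^2k$, then Lemma 1(b) and (c) would give $I_A(\gamma^2)=O(\gamma^2)$. This is a contradiction for small $\gamma$. ∎

## 4. The Gaussian Limit

The randomized Exponential Time Hypothesis (ETH) implies that no bounded-error algorithm decides 3-SAT with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001). We show that it is then hard to tell data with a prescribed non-Gaussian projection from data whose $k$-dimensional projections are all nearly Gaussian.

**Theorem 3.** *Assume randomized ETH and fix $k\ge1$. Consider explicitly given, equally weighted classes with covariance $\mathrm{Id}$.*

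*(i) Fix $\delta>0$ and a centered law $\nu$ on $\mathbb R$ with variance $\rho\in(0,\infty)$. No randomized polynomial-time algorithm distinguishes*

$$J^*\ge kJ(\nu)-\delta\qquad\text{from}\qquad J^*\le kJ(N(0,\rho))+\delta,$$

*whenever these cases are disjoint.*

*(ii) There is a function $\omega(\gamma)\to0$ as $\gamma\to0$, independent of $k$, with the following property. For each sufficiently small fixed $\gamma$, no randomized polynomial-time algorithm finds, with probability $2/3$ on every input with $J^*\ge\gamma k$, a projection with $J(A)\ge(2+\omega(\gamma))\gamma^2k$.*

Positive pairs can be simulated from the parameters, so the theorem also applies to learning from pairs. In particular, the coding gain has no constant-factor approximation, even for $k=1$.

### 4.1. Two known results

**Product vectors** (Harrow & Montanaro, 2013, building on Aaronson et al., 2009). Fix $\epsilon>0$. A 3-SAT formula with $n$ clauses can be mapped, in time $\exp(\sqrt n\,\mathrm{polylog}\,n)$, to a matrix $0\preceq O\preceq\mathrm{Id}$ on $\mathbb C^N\otimes\mathbb C^N$. If the formula is satisfiable, $O$ fixes a unit vector $a\otimes b$. Otherwise $\langle a\otimes b,O(a\otimes b)\rangle\le\epsilon^2$ for all unit $a,b$.

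**Gaussian polynomials** (Nualart & Peccati, 2005; Peccati & Tudor, 2005). Let $g$ be standard Gaussian, and let $\mathrm{he}_r$ be the orthonormal Hermite polynomials. Define the symmetric tensor $\mathcal H_r(g)$ by $\langle\mathcal H_r(g),v^{\otimes r}\rangle=\mathrm{he}_r(\langle g,v\rangle)$ for unit $v$. In orthonormal bases of the symmetric tensors, the coordinates of $\mathcal H_1(g),\mathcal H_2(g),\dots$ are centered and orthonormal.

A *flattening* of a tensor is the matrix obtained by splitting its positions into two nonempty groups. Consider a sequence of random vectors of fixed length, with entries $\langle\mathcal H_r(g),Z\rangle$ of fixed orders, where the dimension of $g$ may grow. Suppose that their covariances converge, and that $\|X^tX\|_F\to0$ for every flattening $X$ of each symmetric tensor $Z$. Then the vectors converge in law to a centered Gaussian. By hypercontractivity all moments converge too.

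### 4.2. Proof of Theorem 3

The reduction has an integer parameter $j$, which will be a large constant. Apply the first result with $\epsilon=1/j$.

**Step 1: a real test for two equal vectors.** Let $\mathcal E$ be the real Euclidean space of Hermitian $N\times N$ matrices, with the Frobenius norm. The map $Q_0(Z)=OZO$ is a positive semidefinite contraction on $\mathcal E\otimes\mathcal E$. In the satisfiable case it fixes $v=aa^*\otimes bb^*$. In the unsatisfiable case, for $X,Y\in\mathcal E$,

$$\|Q_0(X\otimes Y)\|^2\le\operatorname{tr}\big(O(X^2\otimes Y^2)\big)\le\epsilon^2\|X\|^2\|Y\|^2.$$

The second inequality follows by diagonalizing $X^2$ and $Y^2$.

Put $\mathcal V=\mathcal E\otimes\mathcal E$. Let $Q$ act on $\mathcal V\otimes\mathcal V=\mathcal E^{\otimes4}$ by applying $Q_0$ to the first and fourth factors. In the satisfiable case $Q$ fixes $v\otimes v$. In the unsatisfiable case,

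$$\|Q(y\otimes y')\|\le\epsilon\|y\|\|y'\|.\tag{6}$$

This holds even when $y$ and $y'$ have further tensor factors on which $Q$ does not act. Indeed, expand both vectors in orthonormal bases of all untouched factors, and sum the preceding squared bound.

**Step 2: filtering symmetric tensors.** For $r\ge2$, let $Q$ act on the first two positions of $\mathcal V^{\otimes r}$. Let $K_r$ be its compression to the symmetric tensors. Define $B_r=K_r^{j^2}$ and $B_1=\mathrm{Id}$. These maps are self-adjoint contractions, and in the satisfiable case $B_rv^{\otimes r}=v^{\otimes r}$.

In the unsatisfiable case, take $r\ge2$ and $Z=B_rZ_0$ with $\|Z_0\|\le1$. Then

$$\|Z-QZ\|^2\le\langle Z,(\mathrm{Id}-K_r)Z\rangle\le\max_{0\le u\le1}u^{2j^2}(1-u)\le\epsilon^2.$$

Consider any flattening $X$ of $Z$. Since $Z$ is symmetric, we may assume that the first two positions lie in different groups. For unit vectors $y,y'$ on the two groups, (6) gives

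$$|\langle Z,y\otimes y'\rangle|\le|\langle Z,Q(y\otimes y')\rangle|+\epsilon\le2\epsilon.$$

Consequently,

$$\|X^tX\|_F\le\|X\|_{\rm op}\|X\|_F\le2/j.\tag{7}$$

**Step 3: the classes.** The law $\nu$ is that of a square-integrable function of a standard normal variable $\zeta$. Truncate its Hermite expansion and renormalize. By Lemma 1(f), there is a polynomial $\phi=\sum_{r=1}^R\phi_r\mathrm{he}_r$ with $\sum\phi_r^2=1$ and

$$kJ(\sqrt\rho\,\phi(\zeta))\ge kJ(\nu)-\delta/2.$$

This polynomial depends on neither $j$ nor the formula. For $g=(g_1,\dots,g_k)\in\mathcal V^k$, define the class mean

$$m(g)=\sqrt\rho\,\big(B_r\mathcal H_r(g_l)\big)_{l\le k,\ r\le R}.$$

For Gaussian $g$, this vector is centered and has covariance at most $\rho\,\mathrm{Id}$.

We next replace $g$ by a finitely supported vector $\hat g$. Let $D=Rj$, and take a prime $q>k\dim\mathcal V$. Evaluate a uniformly random polynomial of degree less than $D$ over $\mathbb F_q$ at $k\dim\mathcal V$ distinct points. The values are uniform and $D$-wise independent. Map $\mathbb F_q$ to the $D$ Gauss–Hermite nodes, with frequencies within $1/q$ of the quadrature weights. This defines $\hat g$. Each monomial of degree at most $D$ has expectation within $O_D(1/q)$ of its Gaussian value.

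The classes have the $q^D$ means $m(\hat g)$, with equal weights. For any orthonormal $A$, each coordinate of $A^tm(g)$ is a polynomial of degree at most $R$ and Gaussian $L^2$ norm at most $\sqrt\rho$. The absolute values of its coefficients therefore sum to $N^{O(1)}$.

Choose $q=N^{O(1)}$ sufficiently large. Then replacing $g$ by $\hat g$ changes each moment of order at most $j$ by at most $1/j$, for both

$$A^tm(g)\qquad\text{and}\qquad(\langle g_l,u\rangle)_{l\le k},$$

uniformly in $A$ and in the unit vector $u$.

For constant $j$ the construction takes time $N^{O(1)}$. The means are polynomials of constant degree in the entries of $O$ and $\bar O$, and we compute each to Euclidean accuracy $1/j$. This rounding does not affect the limits below.

**Step 4: correctness.** We claim that for all sufficiently large $j$, every satisfiable formula gives the first case of (i), and every unsatisfiable formula gives the second. If not, there is a sequence of counterexamples of one kind with $j\to\infty$.

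Suppose these formulas are satisfiable. Let column $l$ of $A$ equal $(\phi_rv^{\otimes r})_{r\le R}$ in block $l$, and zero elsewhere. These columns are orthonormal, and

$$A^tm(\hat g)=\big(\sqrt\rho\,\phi(\langle\hat g_l,v\rangle)\big)_{l\le k}.$$

The vector $(\langle\hat g_l,v\rangle)_l$ converges to a standard Gaussian in all moments, and hence in law. By Lemma 1(f), $J(A)\to kJ(\sqrt\rho\,\phi(\zeta))\ge kJ(\nu)-\delta/2$. This is a contradiction.

Suppose instead that the formulas are unsatisfiable, and choose $A$ with $J(A)>kJ(N(0,\rho))+\delta$ for each. Every coordinate of $A^tm(g)$ is a sum of $kR$ terms $\sqrt\rho\langle\mathcal H_r(g_l),B_rZ_0\rangle$, with $\|Z_0\|\le1$. Pass to a subsequence on which the covariances of all these terms converge.

By (7) and the second result of Section 4.1, $A^tm(g)$ converges in all moments to a centered Gaussian with covariance at most $\rho\,\mathrm{Id}$. By Step 3, so does $A^tm(\hat g)$, which therefore converges in law as well. Lemma 1(f) and (2) give $\lim J(A)\le kJ(N(0,\rho))$, again a contradiction.

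Fix a large $j$. A polynomial-time distinguisher would now decide 3-SAT in time $\exp(\sqrt n\,\mathrm{polylog}\,n)$. This proves (i).

**Step 5: the constant 2.** We choose $\nu$ to be an on-off signal, as in low-power communication (Verdú, 2002). Fix $\eta>0$, and choose small $\beta$ with $\beta\log(1/\beta)=(1+\eta)\gamma$. Let $\nu$ be the centered two-point law whose upper atom has probability $\beta$, and whose atoms are at squared distance $(2+\eta)\log(1/\beta)$. Then $\rho\le(2+\eta)(1+\eta)\gamma$.

Threshold a noisy observation at distance $\sqrt{(2+\eta/2)\log(1/\beta)}$ above the lower atom. This identifies the atom with error probability $o(\beta)$ as $\gamma\to0$. Fano's inequality and (1) give

$$J(\nu)\ge(1-o(1))H(\beta)>\gamma$$

for small $\gamma$. On the other hand, (2) gives

$$J(N(0,\rho))\le\tfrac12(2+\eta)^2(1+\eta)^2\gamma^2.$$

Apply (i) with $\delta<k\min(\gamma^3,J(\nu)-\gamma)$.

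Each conditional entropy in (1) is the mean of a computable quantity in $[0,\log M]$. Thus $J(A)$ can be estimated to any fixed accuracy by sampling. An algorithm that exceeded the second case of (i) by $k\gamma^3$ whenever $J^*\ge\gamma k$ would therefore distinguish the two cases. Letting $\eta\to0$ sufficiently slowly as $\gamma\to0$ proves (ii). ∎

## 5. Summary

For Gaussian classes with a common covariance, we determined how much of a small coding gain can be preserved in polynomial time. With a fixed number of features, an optimal gain of $\gamma$ per feature allows a guarantee of $(2-o(1))\gamma^2$ from positive pairs alone. Under randomized ETH, both the exponent and the constant are optimal. Given the class parameters, the order $\gamma^2$ is attainable for every $k$, and the label information can be approximated within a constant factor. It remains open whether the constant 2 is attainable uniformly in $k$, and whether the lower bound can be based on NP-hardness.
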